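# A Short Proof for Sparse Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun, Lu, Liu and Cheng showed that their Tensor Truncated Power (TTP) method, started near a component of a sparse incoherent tensor, recovers that component at a rate governed by a sparse norm of the noise. We give a one-page proof of this theorem with explicit constants. The proof evaluates a single trilinear inequality at two test vectors. One gives the contraction of the iterates and the other gives the error of the weight. No truncation lemma and no restriction of the tensor to index sets is needed. We also show that the companion global theorem is false for the proposed sparse SVD initialization, and we prove its conclusion for a different, computationally expensive initialization.

## 1 Introduction

Tensor decomposition writes a multi-way array as a sum of a few rank-one terms, and is a standard tool in recommendation, clustering and the estimation of latent variable models. In high dimensions the factors are often sparse. For this setting Sun, Lu, Liu and Cheng (2017), cited below as SLLC, introduced the TTP method, which keeps only the $s$ largest entries after each tensor power update.

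Their main result is a local statistical rate (SLLC, Theorem 3.6). Suppose that a rank-$K$ tensor has $d_0$-sparse factors of coherence $\zeta=O(d_0^{-1/2})$ and is observed with an error $\mathcal E$. From a start with small error $\epsilon_0$, TTP reaches accuracy $O(\epsilon_R)$ in $O(\log(\epsilon_0/\epsilon_R))$ iterations, where

$$\epsilon_R\asymp\underbrace{\eta(\mathcal E,d_0+s)}_{\text{noise}}+\underbrace{\sqrt K\zeta^2}_{\text{non-orthogonality}}$$

and $\eta$ is the spectral norm over sparse vectors.

In this paper we prove that theorem without estimating the effect of truncation. Given sparse iterates $a,b$, the update $c^+$ maximizes the observed trilinear form $\widehat{\mathcal T}(a,b,\cdot)$ over sparse unit vectors. The true factor $c_j$ is one of the competitors. Hence the error $h=c^+-c_j$ is sparse and satisfies

$$\widehat{\mathcal T}(a,b,h)\ge0,\qquad \langle c_j,h\rangle=-\tfrac12\|h\|^2.$$

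The $j$-th component contributes about $-w_j\|h\|^2/2$ to the first expression, and everything else is at most a small multiple of $\|h\|$. Comparing the two shows that one update replaces an error bound $\epsilon$ by $(\epsilon+\epsilon_R)/2$.

SLLC also state a global rate for a sparse SVD initialization (their Theorem 3.9). That statement is false: we give an instance satisfying its hypotheses on which the algorithm fails with probability one, however many restarts are used. We then obtain the same rate under the same hypotheses from another initialization.

### 1.1 Comparison with Related Work

The closest work is SLLC, whose proof is the only one of this theorem that we know. It adapts the dense analysis of Anandkumar, Ge and Janzamin (2014) in several stages. It restricts the tensor to a product of index sets that depend on the iterates. It bounds the part of the restricted update orthogonal to $c_j$ from above, and the norm of that update from below. It then applies the truncation inequality of Yuan and Zhang (2013, Lemma 12), and finally estimates the weight by a further expansion. This occupies their Lemma S.4.1 and the four auxiliary Lemmas S.6.1–S.6.4.

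We keep one ingredient, the bilinear expansion around the true factors, which is due to Anandkumar et al. We carry it out once. The restricted tensors, the norm lower bound, the truncation inequality and the further expansion all disappear.

The device that replaces them is known for matrices. Journée et al. (2010) and Luss and Teboulle (2013) view sparse power steps as maximizations of linear functions. Comparing a projected iterate with the truth, at the cost of a factor two, appears in Liu, Yue and So (2017) for phase synchronization and in Liu et al. (2022) for PCA with a generative prior. Our contribution is to show that this comparison, with one trilinear estimate, yields the whole tensor theorem on its original basin of attraction.

Later analyses, such as Sun and Li (2019) for sparse and fused factors and Hu et al. (2025) for alternating least squares, concern other algorithms. Our replacement initialization is a sparse form of successive rank-one approximation, studied for orthogonal and nearly orthogonal tensors by Zhang and Golub (2001) and Mu, Hsu and Goldfarb (2015).

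### 1.2 Notation

We write $[K]=\{1,\dots,K\}$ and use $\circ$ for the outer product. For a vector, $\|v\|$ is the Euclidean norm and $\|v\|_0$ counts the nonzero entries. A third-order tensor is identified with its trilinear form $\mathcal T(u,v,z)=\sum_{i,k,l}\mathcal T_{ikl}u_iv_kz_l$, so $\mathcal T(u,v,\cdot)$ is a vector and $\mathcal T(\cdot,\cdot,z)$ is a matrix. For matrices and tensors, $\|\cdot\|$ is the spectral norm. The *flat* vector on a set of coordinates is its indicator vector scaled to unit length.

### 1.3 Paper Organization

Section 2 recalls the model and the algorithm. Section 3 states the local and global results, and Section 4 discusses them. The proofs are in the supplementary materials. Section S.1.1 contains the entire proof of the main theorem.

## 2 Sparse Tensor Decomposition

### 2.1 Preliminary

We observe $\widehat{\mathcal T}=\mathcal T+\mathcal E\in\mathbb R^{d_1\times d_2\times d_3}$, where

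$$\mathcal T=\sum_{i\in[K]}w_i\,a_i\circ b_i\circ c_i. \tag{2.1}$$

The factors $a_i,b_i,c_i$ are unit vectors with at most $d_{01},d_{02},d_{03}$ nonzero entries respectively, and $d_0=\max_m d_{0m}$. As in SLLC, the weights are positive, and their extremes $w_{\min}$ and $w_{\max}$ are bounded away from $0$ and $\infty$. We put $\mathcal T_{-j}=\mathcal T-w_j\,a_j\circ b_j\circ c_j$.

### 2.2 Algorithm

Fix cardinalities $s_m\ge d_{0m}$ for $m=1,2,3$, and let $s=\max_m s_m$. Let $\mathbb S_m$ be the set of unit vectors in $\mathbb R^{d_m}$ with at most $s_m$ nonzero entries. The map $P_m$ keeps the $s_m$ entries of largest magnitude, sets the others to zero, and normalizes. Ties are broken arbitrarily, and $P_m(0)$ may be any element of $\mathbb S_m$.

---

**Algorithm 1** The TTP iteration (inner loop of SLLC, Algorithm 1)

**Input:** $\widehat{\mathcal T}$, starting vectors $\widehat a^{(0)}\in\mathbb S_1$ and $\widehat b^{(0)}\in\mathbb S_2$, number of iterations $N$.

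Set $\widehat c^{(0)}=P_3\big(\widehat{\mathcal T}(\widehat a^{(0)},\widehat b^{(0)},\cdot)\big)$. **For** $t=0,\dots,N-1$, set

$$\widehat a^{(t+1)}=P_1\big(\widehat{\mathcal T}(\cdot,\widehat b^{(t)},\widehat c^{(t)})\big),\quad \widehat b^{(t+1)}=P_2\big(\widehat{\mathcal T}(\widehat a^{(t)},\cdot,\widehat c^{(t)})\big),\quad \widehat c^{(t+1)}=P_3\big(\widehat{\mathcal T}(\widehat a^{(t)},\widehat b^{(t)},\cdot)\big).$$

**Output:** $\widehat a^{(N)},\widehat b^{(N)},\widehat c^{(N)}$ and $\widehat w=\widehat{\mathcal T}(\widehat a^{(N)},\widehat b^{(N)},\widehat c^{(N)})$.

---

The main proof uses only one property of the update:

$$\langle v,P_m(v)\rangle\ge\langle v,u\rangle\qquad\text{for all }u\in\mathbb S_m. \tag{2.2}$$

Indeed, by Cauchy–Schwarz the right side is at most the norm of $v$ on the support of $u$. The left side is the largest norm of $v$ on any $s_m$ coordinates.

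## 3 Theoretical Analysis

The distance between unit vectors is $D(u,v)=\sqrt{1-\langle u,v\rangle^2}$. Let $\eta(\mathcal E,k)$ be the supremum of $|\mathcal E(u,v,z)|$ over unit vectors with at most $k$ nonzero entries each. We abbreviate $\eta=\eta(\mathcal E,d_0+s)$. The symbols $C_0,C_1,\dots$ denote positive constants.

**Assumption 3.1 (Incoherence).** The coherence satisfies

$$\zeta:=\max_{i\ne j}\max\{|\langle a_i,a_j\rangle|,|\langle b_i,b_j\rangle|,|\langle c_i,c_j\rangle|\}\le C_0/\sqrt{d_0}.$$

The matrices $[a_1,\dots,a_K]$, $[b_1,\dots,b_K]$ and $[c_1,\dots,c_K]$ have norm at most $M:=1+C_2\sqrt{K/d_0}$. Finally,

$$\Delta:=\max_j\max\big\{\|\mathcal T_{-j}(\cdot,b_j,c_j)\|,\|\mathcal T_{-j}(a_j,\cdot,c_j)\|,\|\mathcal T_{-j}(a_j,b_j,\cdot)\|\big\}\le C_1w_{\max}\sqrt K\zeta^2. \tag{3.1}$$

**Remark 3.2.** This is Assumption 3.2 of SLLC in the form their argument requires. Their printed version of (3.1) displays only the third mode and has $\zeta$ in place of $\zeta^2$. However, their proof invokes it at the scale $\sqrt K/d_0$ and needs it in every mode, and their rate contains $\zeta^2$. Remark 3.5 and Proposition 3.6 treat the printed version.

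### 3.1 Local Statistical Rate

The target accuracy and the initialization condition are those of SLLC. Define

$$\epsilon_R:=\frac{2\sqrt5}{w_{\min}}\Big(\eta+C_1w_{\max}\sqrt K\zeta^2\Big).$$

**Assumption 3.3 (Initialization).** For some $j\in[K]$, the error $\epsilon_0:=\max\{D(\widehat a^{(0)},a_j),D(\widehat b^{(0)},b_j)\}$ satisfies

$$\epsilon_0\le\gamma:=\min\left\{\frac{w_{\min}}{6w_{\max}}-\frac{C_1\sqrt K}{d_0},\ \frac{w_{\min}}{4\sqrt5\,C_3w_{\max}}-\frac{2C_0M^2}{C_3\sqrt{d_0}}\right\}.$$

Introduce the constant

$$\rho:=\min\left\{\frac16,\ \frac{w_{\min}}{4\sqrt5\,C_3w_{\max}}\right\}.$$

The inequalities $0\le\epsilon_0\le\gamma$, together with $\zeta\le C_0/\sqrt{d_0}$ and (3.1), give

$$\epsilon_0\le\rho,\qquad 2w_{\max}\zeta M^2\le\frac{w_{\min}}{4\sqrt5},\qquad \eta+\Delta\le\frac{w_{\min}\,\epsilon_R}{2\sqrt5}. \tag{3.2}$$

**Theorem 3.4 (Local statistical rate).** Suppose that Assumptions 3.1 and 3.3 hold and that $\|\mathcal T\|\le C_3w_{\max}$. For the output of Algorithm 1, write

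$$D_N=\max\{D(\widehat a^{(N)},a_j),D(\widehat b^{(N)},b_j),D(\widehat c^{(N)},c_j)\}.$$

(i) If $\epsilon_R\le\rho$, then for every $N\ge0$,

$$D_N\le\epsilon_R+2^{-N}\epsilon_0,\qquad|\widehat w-w_j|\le w_j\,(\epsilon_R+2^{-N}\epsilon_0).$$

After negating two of $a_j,b_j,c_j$ if necessary, each estimated factor has positive inner product with its target.

(ii) Whatever the size of $\epsilon_R$, for every $N\ge\log_2(\epsilon_0/\epsilon_R)$,

$$D_N\le\epsilon_R/\rho,\qquad|\widehat w-w_j|\le(C_3+2)\,w_{\max}\,\epsilon_R/\rho.$$

The proof is in Section S.1.1. Since $\rho$ is bounded away from zero, both errors in (ii) are $O(\epsilon_R)$, which is the conclusion of SLLC's Theorem 3.6. The result is deterministic and allows unequal dimensions and cardinalities. SLLC also assume identifiability, $K=o(d_0^{3/2})$ and $\eta\le w_{\min}/6$. None of these is needed separately.

The starting vectors in Algorithm 1 are sparse. Both initializations of SLLC produce such vectors, and their proof uses this fact. Section S.2.2 shows that it cannot be dropped.

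**Remark 3.5.** The constant $C_1$ enters the proof only through the last inequality of (3.2). Each vector in (3.1) is a factor matrix applied to a vector whose entries are at most $w_{\max}\zeta^2$ in absolute value, so $\Delta\le Mw_{\max}\sqrt K\zeta^2$ always holds. Thus Theorem 3.4 remains true with (3.1) deleted, provided $M$ replaces $C_1$ in $\epsilon_R$. For $K=O(d_0)$ this changes $\epsilon_R$ by a constant factor, so the printed assumption is covered too. For larger $K$, the next result shows that the printed assumption cannot give the stated rate.

**Proposition 3.6.** There are noiseless instances with $K\sim d_0^{5/4}$ that satisfy the hypotheses of SLLC's Theorem 3.6, with $\zeta$ in place of $\zeta^2$ in (3.1), for which

$$\epsilon_R=O(d_0^{-3/8})\qquad\text{but}\qquad D_N\ge d_0^{-1/4}/\sqrt2\quad\text{for all }N\ge1.$$

The bound with $\zeta^2$ can even be required to hold in any two prescribed modes.

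### 3.2 Global Statistical Rate

The sparse SVD initialization of SLLC draws a standard Gaussian vector and keeps its $s$ entries of largest magnitude, giving $\check\theta$. It then applies $P_1$ and $P_2$ to the leading singular vectors of $\widehat{\mathcal T}(\cdot,\cdot,\check\theta)$. Algorithm 1 is run from $L$ such starts, and a clustering step selects some of the results and iterates them further.

Their Theorem 3.9 asserts that $L=K^{\Omega(\gamma^{-4})}$ starts recover every component to accuracy $O(\epsilon_R)$ with high probability. Its hypotheses are identifiability, incoherence and

$$\|\mathcal T\|\le C_3w_{\max},\qquad K=O(d_0),\qquad\eta\le\min\Big\{\frac{w_{\min}}6,\ \frac{w_{\min}}{C_5}\sqrt{\frac{\log K}{s}}\Big\}. \tag{3.3}$$

The obstacle is that an ordinary SVD responds to dense noise, which $\eta$ does not control.

**Proposition 3.7.** For any fixed $C_5$ and all large $d_0$, there is an identifiable instance satisfying Assumption 3.1 and (3.3), with $d_1=d_2=d_3$ and $\epsilon_R=O(1/d_0)$, that has the following property. For all $L$ and $N$, almost surely every first-mode vector $\widehat a$ returned by the sparse SVD procedure satisfies $D(\widehat a,a_j)=1$ for every $j$.

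The rate itself is attainable if the initialization is changed.

---

**Algorithm 2** TTP with greedy sparse initialization

**For** $k=1,\dots,K$:

Step 1: Find a maximizer $(a,b,c)\in\mathbb S_1\times\mathbb S_2\times\mathbb S_3$ of the trilinear form $\widehat{\mathcal T}-\sum_{l<k}\widehat w_l\,\widehat a_l\circ\widehat b_l\circ\widehat c_l$.

Step 2: Run Algorithm 1 on the original tensor $\widehat{\mathcal T}$ from $(a,b)$. Call its output $(\widehat a_k,\widehat b_k,\widehat c_k,\widehat w_k)$.

---

**Theorem 3.8 (Global statistical rate).** Suppose that Assumption 3.1 and (3.3) hold, that $d_0$ is sufficiently large, and that $N\ge\log_2(\gamma/\epsilon_R)$. After relabeling, the output of Algorithm 2 satisfies, for every $j\in[K]$,

$$\max\{D(\widehat a_j,a_j),D(\widehat b_j,b_j),D(\widehat c_j,c_j)\}\le2\epsilon_R,\qquad|\widehat w_j-w_j|\le2w_j\epsilon_R.$$

Step 1 is an exact nonconvex maximization. Theorem 3.8 is therefore a statistical guarantee only, and does not restore the polynomial-time procedure claimed by SLLC.

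## 4 Discussion

The local theory of TTP rests on two facts: the update maximizes a linear function over a set containing the true factor, and the noise is small on the iterates and their errors. Sparsity has no other role in the proof.

The global problem is different. For i.i.d. Gaussian noise, (3.3) admits signal-to-noise ratios of order $s$, up to logarithms. The low-degree bounds of Choo and d'Orsi (2021) suggest that efficient algorithms need a ratio of order $s^{3/2}$, again up to logarithms, when the dimension is large. This is evidence, though not a proof, that an efficient global procedure requires a stronger noise condition.

# Supplementary Materials

Section S.1 proves the two theorems. Section S.2 constructs the counterexamples, which the theorems do not use.

## S.1 Proof of Main Results

### S.1.1 Proof of Theorem 3.4

Call $a$ *$\epsilon$-close* if $a\in\mathbb S_1$ and $\langle a,a_j\rangle\ge\sqrt{1-\epsilon^2}$, and use the same term in the other two modes. Negating the pair $(a_j,c_j)$ or the pair $(b_j,c_j)$ changes neither $\mathcal T$ nor the assumptions. We may therefore suppose that $\widehat a^{(0)}$ and $\widehat b^{(0)}$ are $\epsilon_0$-close. In Steps 1–3 we assume $\epsilon_R\le\rho$.

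**Step 1: The inequality.** Let $a,b$ be $\epsilon$-close with $\epsilon\le\rho$, and put $\alpha=\langle a,a_j\rangle$ and $\beta=\langle b,b_j\rangle$. We claim that

$$\big|\widehat{\mathcal T}(a,b,h)-w_j\alpha\beta\langle c_j,h\rangle\big|\le\frac{w_{\min}}{2\sqrt5}\,(\epsilon+\epsilon_R)\,\|h\|\qquad\text{whenever }\|h\|_0\le d_0+s. \tag{S.1}$$

Write $a=\alpha a_j+x$ and $b=\beta b_j+y$, so that $x\perp a_j$, $y\perp b_j$ and $\|x\|,\|y\|\le\epsilon$. Since $\mathcal T_{-j}(x,y,h)=\mathcal T(x,y,h)$, the difference in (S.1) equals

$$\mathcal E(a,b,h)+\alpha\beta\,\mathcal T_{-j}(a_j,b_j,h)+\alpha\,\mathcal T_{-j}(a_j,y,h)+\beta\,\mathcal T_{-j}(x,b_j,h)+\mathcal T(x,y,h).$$

By Cauchy–Schwarz,

$$|\mathcal T_{-j}(a_j,y,h)|\le w_{\max}\zeta\sum_i|\langle b_i,y\rangle\langle c_i,h\rangle|\le w_{\max}\zeta M^2\epsilon\|h\|,$$

and the same bound holds for $\mathcal T_{-j}(x,b_j,h)$. The five terms therefore total at most

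$$\big(\eta+\Delta+2w_{\max}\zeta M^2\epsilon+C_3w_{\max}\epsilon^2\big)\|h\|$$

in absolute value. Now (3.2) and $C_3w_{\max}\epsilon\le w_{\min}/(4\sqrt5)$ give (S.1).

**Step 2: The factors.** Let $c^+=P_3(\widehat{\mathcal T}(a,b,\cdot))$ and take $h=c^+-c_j$, which has at most $d_0+s$ nonzero entries. Since $c_j\in\mathbb S_3$, property (2.2) gives $\widehat{\mathcal T}(a,b,h)\ge0$. Also $\langle c_j,h\rangle=-\|h\|^2/2$ and $\alpha\beta\ge1-\epsilon^2\ge35/36$. Hence (S.1) yields

$$\frac{35}{72}\|h\|^2\le\frac{\epsilon+\epsilon_R}{2\sqrt5}\|h\|,\qquad\text{so}\qquad\|h\|\le\frac{\epsilon+\epsilon_R}2.$$

As $\langle c^+,c_j\rangle=1-\|h\|^2/2\ge\sqrt{1-\|h\|^2}$, the update $c^+$ is $\frac12(\epsilon+\epsilon_R)$-close. By symmetry the same holds for the updates in the other two modes.

Set $e_0=\max\{\epsilon_0,\epsilon_R\}$ and $e_{t+1}=(e_t+\epsilon_R)/2$. Then $\epsilon_R\le e_t\le\rho$ and $e_t\le\epsilon_R+2^{-t}\epsilon_0$. The one-step bound shows that $\widehat c^{(0)}$ is $e_0$-close. By induction, all three iterates at time $t$ are $e_t$-close.

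**Step 3: The weight.** Apply (S.1) with $(a,b,h)=(\widehat a^{(N)},\widehat b^{(N)},\widehat c^{(N)})$ and $\epsilon=e_N\le1/6$. The product $\alpha\beta\langle c_j,h\rangle$ is at most $1$ and at least $(1-e_N^2)^{3/2}\ge1-\frac32e_N^2$. Therefore

$$|\widehat w-w_j|\le\tfrac32w_je_N^2+w_{\min}e_N/\sqrt5\le w_je_N.$$

This proves (i). It also proves (ii) when $\epsilon_R\le\rho$, because $e_N\le2\epsilon_R$ for $N\ge\log_2(\epsilon_0/\epsilon_R)$.

If instead $\epsilon_R>\rho$, then (ii) follows from the trivial bounds $D_N\le1$ and $|\widehat w-w_j|\le\|\mathcal T\|+w_j+\eta\le(C_3+1+\epsilon_R)w_{\max}$. ∎

### S.1.2 Proof of Theorem 3.8

All limits are taken as $d_0\to\infty$ and are uniform in the round $k$. By (3.3) and $s\ge d_0$, we have $M=O(1)$ and $\epsilon_R=O(\sqrt{\log d_0/d_0})$, and $\gamma$ is bounded below by a positive constant.

Suppose that the rounds before $k$ have estimated distinct components, with the accuracy claimed and with the signs given by Theorem 3.4(i). Let $U$ index the remaining components, and let $\mathcal T_U$ be their sum.

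**Step 1: The residual is close to $\mathcal T_U$.** For unit vectors $a,b,c$, consider the sequences $(w_i\langle a_i,a\rangle)$, $(\langle b_i,b\rangle)$ and $(\langle c_i,c\rangle)$ over $i\notin U$. Their $\ell_2$ norms, and hence their $\ell_3$ norms, are $O(1)$. Replacing the true parameters by their estimates changes each entry by $O(\epsilon_R)$. It thus changes each sequence by $O(K^{1/3}\epsilon_R)=o(1)$ in $\ell_3$. By Hölder's inequality and $\eta=o(1)$, the form maximized in round $k$ differs from $\mathcal T_U$ by $o(1)$, uniformly on $\mathbb S_1\times\mathbb S_2\times\mathbb S_3$.

Let $w_*=\max_{i\in U}w_i$. At the factors of a component with this weight, $\mathcal T_U$ is at least $w_*-w_{\max}K\zeta^3=w_*-o(1)$. So the maximizer $(a,b,c)$ satisfies $\mathcal T_U(a,b,c)\ge w_*-o(1)$.

**Step 2: The maximizer is near a new component.** Put $x_i=|\langle a_i,a\rangle|$, $y_i=|\langle b_i,b\rangle|$, $z_i=|\langle c_i,c\rangle|$ and $I=\{i\in U:x_i>d_0^{-1/8}\}$. The indices in $U\setminus I$ contribute at most $w_{\max}d_0^{-1/8}M^2=o(1)$ to $\mathcal T_U(a,b,c)$.

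We have $|I|\le M^2d_0^{1/4}$. By Gershgorin's theorem, in each mode the Gram matrix of the factors indexed by $I$ has norm at most $1+|I|\zeta=1+o(1)$. The sums $\sum_Ix_i^2$, $\sum_Iy_i^2$ and $\sum_Iz_i^2$ are therefore at most $1+o(1)$. By Cauchy–Schwarz,

$$1-o(1)\le\sum_Ix_iy_iz_i\le\Big(\max_Ix_iy_i\cdot\sum_Ix_iy_i\cdot\sum_Iz_i^2\Big)^{1/2}\le(1+o(1))\max_I\sqrt{x_iy_i}.$$

Thus some $j\in U$ has $x_j,y_j\ge1-o(1)$. For large $d_0$, the pair $(a,b)$ satisfies Assumption 3.3 for this $j$, and $\epsilon_R\le\rho$. Theorem 3.4(i), applied to the original tensor, gives the claimed accuracy for component $j$ and completes the induction. ∎

## S.2 Proofs of Propositions 3.6 and 3.7

In both constructions $K\ge2$, all weights equal $1$, and the three factor matrices have full column rank. Such a decomposition is unique up to order and signs (Kruskal, 1977), so both are identifiable.

### S.2.1 Proof of Proposition 3.6

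Let $d_0$ be a large power of $16$, and put $n=d_0^{5/4}$, $\zeta=d_0^{-1/2}$ and $\sigma=\sqrt{1-\zeta^2}$. Let $f_*,f_0,\dots,f_n$ be flat on disjoint sets of size $d_0/2$. Define $K=n+1$ components by

$$a_0=b_0=c_0=f_0,\qquad a_i=b_i=\zeta f_0+\sigma f_i,\qquad c_i=\zeta f_*+\sigma f_i\qquad(1\le i\le n).$$

Take $\mathcal E=0$ and $s_m=d_m$, and start at $\widehat a^{(0)}=\widehat b^{(0)}=f_0$, with target $j=0$.

We check the hypotheses with $C_0=C_1=C_2=1$ and $C_3=9$.

- The coherence is $\zeta$, and each factor matrix has norm at most $1+\zeta\sqrt n\le M$.
- For a unit vector $x$, the sequence $(\langle a_i,x\rangle)_{i\ge1}$ has $\ell_3$ norm at most $\zeta n^{1/3}+1\le2$, and likewise in the other modes. Hölder's inequality gives $\|\mathcal T\|\le1+2^3=9$.
- Since $M\zeta\to0$, Remark 3.5 gives $\Delta\le\sqrt K\zeta$. In modes 1 and 2 the coefficients in (3.1) are $0$ or $\zeta^4$, so those two norms are at most $M\sqrt K\zeta^4\le\sqrt K\zeta^2$.
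- We have $K=o(d_0^{3/2})$ and $\epsilon_0=0<\gamma$.

Here $\epsilon_R=2\sqrt{5K}\,\zeta^2=O(d_0^{-3/8})$. By induction, all iterates are entrywise nonnegative and have positive inner product with $f_0$. For any such $a,b$,

$$\mathcal T(a,b,f_*)=\zeta\sum_{i\ge1}\langle a_i,a\rangle\langle b_i,b\rangle\ge n\zeta^3\langle f_0,a\rangle\langle f_0,b\rangle=d_0^{-1/4}\,\mathcal T(a,b,f_0).$$

Every updated third factor $c$ thus satisfies

$$D(c,f_0)^2\ge\langle c,f_*\rangle^2\ge d_0^{-1/2}\big(1-D(c,f_0)^2\big),$$

whence $D(c,f_0)\ge d_0^{-1/4}/\sqrt2$. The same argument applies after any permutation of the modes. ∎

### S.2.2 Proof of Proposition 3.7

Let $K=s_1=s_2=s_3=d_0$. Partition the coordinates into $K$ short blocks of size $d_0$ and $K+1$ long blocks of size $d_0^2$. Let $f_1,\dots,f_K$ be flat on the short blocks and $u_0,\dots,u_K$ flat on the long blocks. Let $f_0$ be flat on the union of the long blocks. Define

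$$\mathcal T=\sum_{i=1}^Kf_i\circ f_i\circ f_i,\qquad\mathcal E=2\sum_{i=0}^Ku_i\circ u_i\circ f_i.$$

Then $\zeta=\Delta=0$ and $\|\mathcal T\|=1$. A unit vector $x$ with at most $2d_0$ nonzero entries satisfies $\sum_i\langle u_i,x\rangle^2\le2/d_0$, so $\eta\le4/d_0$ by Cauchy–Schwarz. Assumption 3.1 and (3.3) therefore hold for large $d_0$, and $\epsilon_R=O(1/d_0)$.

The matrix used by the initialization is

$$\widehat{\mathcal T}(\cdot,\cdot,\check\theta)=\sum_{i=1}^K\langle f_i,\check\theta\rangle f_if_i^\top+2\sum_{i=0}^K\langle f_i,\check\theta\rangle u_iu_i^\top,$$

and this is an orthogonal eigendecomposition. The supports of $f_0,\dots,f_K$ partition the coordinates. So, almost surely, $\max_i|\langle f_i,\check\theta\rangle|$ is positive and is attained at a single index $i$. The leading singular vectors are then $\pm u_i$.

Suppose that $a$ and $b$ are, up to sign, flat on subsets of the support of $u_i$, and that $c$ is, up to sign, flat on a subset of the support of $f_i$. Then $\widehat{\mathcal T}(a,b,\cdot)$ is a nonzero multiple of $f_i$, while $\widehat{\mathcal T}(\cdot,b,c)$ and $\widehat{\mathcal T}(a,\cdot,c)$ are nonzero multiples of $u_i$. This form therefore holds at time $0$ and persists through every iteration, including those in the clustering step. Every first-mode output is supported in a long block, and so is orthogonal to all the true factors. ∎

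The same construction shows why the start in Theorem 3.4 must be sparse. Fix a small constant $\epsilon>0$ and multiply $\mathcal E$ by $\epsilon^{-2}$, which keeps $\eta=O(1/d_0)$. Start at the non-sparse vectors $\widehat a^{(0)}=\widehat b^{(0)}=\sqrt{1-\epsilon^2}\,f_1+\epsilon u_2$, for which $\epsilon_0=\epsilon\le\gamma$. Then $\widehat{\mathcal T}(\widehat a^{(0)},\widehat b^{(0)},\cdot)=(1-\epsilon^2)f_1+2f_2$, so $\widehat c^{(0)}=\widehat c^{(1)}=f_2$. From time $1$ onward the first two iterates remain in the support of $u_2$, at distance $1$ from $f_1$.
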